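\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Linear-Time Worst-Case Stitching Algorithm for Coded Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded compressed sensing, the receiver has to stitch messages together from $n$ unordered lists of at most $K$ sub-blocks. The hierarchical algorithm of Lin, Chang and Chang uses $O(nK^2)$ consistency checks on average for independent uniform messages. We give a constant-rate code with sub-blocks of $O(\log K)$ bits and encoding time $O(n)$, and a deterministic algorithm that, for \emph{every} choice of lists, finds all the consistent messages in time $O(nK)$. For any fixed $\eps>0$, an $\eps$ fraction of the lists suffices, and there are at most $(1+\eps)K$ such messages. This meets the goal set by Doron and Wootters for zero-error list recovery. The code is drawn at random once and stored in tables of $nK^{O(1)}$ words. Times are for a word RAM holding these tables, and the constants, which depend on $\eps$, are very large. False alarms and lost slots are allowed, but missed detections within a received list are not corrected.
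\end{abstract}

\section{Introduction}

In unsourced random access \cite{P17}, all the active devices share one codebook, and the receiver must find the set of transmitted messages. Coded compressed sensing (CCS) \cite{ACN20} makes this tractable by cutting each codeword into $n$ short sub-blocks, one for each time slot. A compressed sensing decoder returns, for each slot, an unordered list of at most $K$ sub-blocks. It remains to \emph{stitch} them into codewords.

The tree decoder of \cite{ACN20} proceeds from slot to slot. Lin, Chang and Chang \cite{LCC21} replaced it by merges along a binary tree, with the same sub-block format in every slot. Their result has three limitations. (i) (Time) Each merge tests all pairs of candidates, so on the order of $nK^2$ checks are spent on $nK$ sub-blocks. (ii) (Messages) The analysis assumes independent uniform messages. (iii) (Outage) The loss of one slot stops the algorithm. When the lists come from messages chosen independently of the code, one can repeat a short hash of the message in every slot and sort by this label. The real difficulty is to handle all lists with one code, since $K$ messages may share any given short label.

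In coding theory, stitching for all lists is called \emph{zero-error list recovery}; see \cite{ARF22} for list-recoverable codes in CCS. Doron and Wootters \cite[Goal 1]{DW22} asked for a code with constant rate, alphabet size polynomial in $K$, encoding time $O(n)$, and list recovery in time $O(nK)$ with $O(K)$ outputs. They obtained a relaxed version, in which the encoder is randomized, the lists come from unions of codewords, and decoding may fail with a small probability. The algorithms of \cite{GI04,HW15} are linear in $n$, but only for constant $K$. The algebraic codes of \cite{GUV09} and the recursive codes of \cite{NPR11} handle large $K$, but do not combine constant rate with linear time. Recently, Jeronimo \cite{J26} constructed explicit capacity-achieving codes with polynomial alphabet and $O(K)$ outputs. Their running time is near-linear in $n$ for fixed $K$, and \cite{J26} records the goal of \cite{DW22} as open.

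We reach this goal with a different kind of hierarchy. Each level is a nonlinear syndrome of the level below it and is only \emph{slightly} shorter. The receiver works downward from the top, so at each level it only has to stitch words with a known common syndrome. Such a long syndrome leaves very little freedom. We show that in any large family of lists that agree with it, either many entries have no partner or almost all connections between entries are forced. In both cases a constant fraction of the entries can be disposed of in linear time.

Our contributions are as follows. All constants depend on a fixed $\eps\in(0,1/2]$.

\noindent (i) For all $n,K\ge2$, a randomly drawn, tabulated code of constant rate with a fixed $O(\log K)$-bit sub-block format, encoding time $O(n)$, and deterministic stitching time $O(nK)$ for all lists. Any $\eps n$ slots suffice, and at most $(1+\eps)K$ messages are output (Theorem \ref{thm:main}).

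\noindent (ii) Exact recovery with high probability for any $K$ messages fixed before the code is drawn, when there are no false alarms (Corollary \ref{cor:exact}).

\noindent (iii) A version with sub-blocks of only $(1+\eps)\log_2K+O(1)$ bits and the same running times. It has at most $3K$ outputs and tolerates a small constant fraction of lost slots (Corollary \ref{cor:short}).

Several of our tools are borrowed. Local checks on an expander go back to \cite{SS96}, and a shrinking cascade of syndromes to \cite{S96}. Fragments are linked along an expander in \cite{GLPS17,LNNT16,DW22}. Our treatment of lists of constant size adapts \cite{GI04,HW15}. Our tags alternate between expansion and independence as in \cite{Si04,CPT15}, and use a transposed linear-time code as in \cite{IKOS08}. The placement of symbols in slots follows \cite{ABNNR92,AEL95}. The new ingredients are the counting argument of Lemmas \ref{lem:ports} and \ref{lem:round} and the hierarchy that allows it to be applied.

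\section{The stitching problem}

An encoder maps a message $x$ to $n$ sub-blocks $c_1(x),\ldots,c_n(x)$. The receiver is given a set $I\subseteq\{1,\ldots,n\}$ of received slots and, for each $i\in I$, a list $S_i$ of at most $K$ sub-blocks. A message $x$ is \emph{consistent} if $c_i(x)\in S_i$ for all $i\in I$. The stitching problem is to find all the consistent messages.

Nothing is assumed about the lists. Users may send identical sub-blocks, the lists may contain false alarms, and both $I$ and the lists may be chosen with full knowledge of the code.

A standard averaging argument shows that about $\log_2K$ parity bits per sub-block are unavoidable.

\begin{proposition}\label{prop:lower}
Suppose that messages have $B$ bits, that sub-blocks take $q\ge K$ values, and that no $n$ lists of size $K$ have more than $2K$ consistent messages. Then
\[ n\log_2q-B\ge(n-1)\log_2K-1 . \]
\end{proposition}
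\begin{proof}
For independent uniform lists of size $K$, the expected number of consistent messages is $2^B(K/q)^n\le2K$.
\end{proof}

We measure time on a word RAM with words of $\Theta(\log(nK))$ bits, in which the tables of the code are already stored. A \emph{letter} is a string of $O(\log K)$ bits, whose length is fixed below. Records whose keys are strings of letters can be \emph{grouped} by key in time linear in the total number of letters. To do so, refine the groups one letter at a time with a scratch array indexed by letters. The array is stored with the tables, and the cells used are cleared afterward.

\section{Stitching on an expander graph}\label{sec:one}

In this section, we solve the stitching problem for words that have a known common syndrome.

\subsection{Expander graphs}

We use the following standard fact (see, e.g., \cite{HLW06}). Here $e(A,B)$ is the number of edges between $A$ and $B$.

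\begin{fact}\label{fact:exp}
For every $\lambda>0$ there is a $d$ such that, for every $\nu\ge1$, one can construct in polynomial time a $d$-regular bipartite multigraph with $\nu$ vertices on each side in which
\[ \big|e(A,B)-d|A||B|/\nu\big|\le\lambda d\sqrt{|A||B|} \]
for all sets $A$ on the left and $B$ on the right. In particular, $e(A,B)=0$ implies $|A||B|\le\lambda^2\nu^2$.
\end{fact}

Fix the constants
\[
\begin{gathered}
\gamma=2^{-50},\qquad \beta=2^{11}\gamma^2,\qquad \ell=\gamma^{-3},\\
\lambda=\gamma^2/\ell^{\ell},\qquad k_0=\ell^{\,\ell^{\ell}/\lambda}.
\end{gathered}
\]
Let $d$ be the degree for this $\lambda$. By taking parallel copies of the edges, we may assume that $d$ is a multiple of $2/\gamma$. Let $N_*=\max\{2d/\gamma,\,200/\beta^2\}$.

Given $K\ge2$, put $L=2K$. The set of letters is $\Sigma=\{0,1\}^b$, where $b=b(K)=(32/\gamma)\lceil\log_2K\rceil$. Since $L\le K^2$, its size $Q=2^b$ satisfies
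\begin{equation}\label{eq:Q}
Q^{\gamma/2}\ge L^8 .
\end{equation}

Let $N>N_*$ be a multiple of $d$. Let $G=(V,E)$ be the graph of Fact \ref{fact:exp} with $N$ edges and $r=2N/d$ vertices. For a set $U$ of $ur$ vertices, Fact \ref{fact:exp} gives
\begin{align}
\#\{\text{edges inside }U\}&\le u(u+\lambda)N,\label{eq:in}\\
\#\{\text{edges leaving }U\}&\ge(1-u-\lambda)d|U|.\label{eq:out}
\end{align}
A \emph{word} $y\in\Sigma^N$ places a letter on each edge. Its \emph{view} $y_v\in\Sigma^d$ at a vertex $v$ consists of the letters on the edges at $v$.

\subsection{Parity bits}

The \emph{syndrome} $\sigma(y)$ of a word has two parts.

\noindent (i) (Hashes) Let $a=(1-2\gamma)d/2$. Each vertex $v$ has an independent, uniformly random table $h_v:\Sigma^d\to\Sigma^a$ and contributes $h_v(y_v)$. This gives $ar=(1-2\gamma)N$ letters.

\noindent (ii) (Linear checks) Each edge chooses 8 of $\gamma N$ checks, independently and uniformly, with repetition. Each check contributes the XOR, with multiplicity, of the letters on the edges that chose it.

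Thus $\sigma(y)$ has $(1-\gamma)N$ letters and is computed in time $O(N)$. The linear checks serve to correct a few erasures.

\begin{lemma}\label{lem:checks}
Except with probability $(\beta N)^{-2}$, the linear checks have the following property. Every word can be computed in time $O(N)$ from its syndrome and any set of its letters that omits at most $\beta N$ of them.
\end{lemma}
\begin{proof}
If $t\le\beta N$ edges choose fewer than $5t$ distinct checks, then more than $3t$ of their $8t$ choices repeat an earlier choice. The probability that this happens for some $t$ edges is at most
\[
\Big(\frac{eN}{t}\Big)^t2^{8t}\Big(\frac{8t}{\gamma N}\Big)^{3t}
\le\Big(2^{-9}\Big(\frac{t}{\beta N}\Big)^2\Big)^t .
\]
The sum over $1\le t\le\beta N$ is at most $(\beta N)^{-2}$. Otherwise, every nonempty set of at most $\beta N$ edges chooses some check exactly once, and this check reveals one unknown letter. Keeping a count of the unknown letters in each check, we find all of them in time $O(N)$.
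\end{proof}

We call this operation \emph{completion}.

Now consider lists of views $A_v\subseteq\Sigma^d$, $v\in V$, possibly empty, with total size $m=\sum_v|A_v|$. Views at different vertices are regarded as different objects. A view \emph{holds} the pair $(e,\alpha)$ if it has the letter $\alpha$ on the edge $e$. A \emph{port} is a pair held by at least one view in the lists.

If the lists came from words that differ on every edge, there would be exactly $dm/2$ ports. The next lemma says that large lists compatible with one syndrome never have much fewer.

\begin{lemma}\label{lem:ports}
Except with probability $L^{-N}$, the hashes have the following property. Whenever $|A_v|\le L$ and $h_v$ is constant on $A_v$ for every $v$, and $m\ge r/\gamma$, the number of ports exceeds $(1-4\gamma)dm/2$.
\end{lemma}
\begin{proof}
Fix $m\ge r/\gamma$ and put $p_0=(1-4\gamma)dm/2$. A family of lists of total size $m$ with at most $p_0$ ports is specified by
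\begin{itemize}
\item the number of ports on each edge, in at most $(2L+1)^N$ ways;
\item the letters of these ports, in at most $Q^{p_0}$ ways;
\item the sizes of the lists, in at most $(L+1)^r$ ways;
\item the $d$ ports of each view, in at most $(2L)^{dm}$ ways.
\end{itemize}
Since $N+r\le dm$ and $2L+1\le L^2$, there are at most $Q^{p_0}L^{4dm}$ such families.

For a fixed family, the probability that every $h_v$ is constant on $A_v$ is at most $Q^{-a(m-r)}$. As $m-r\ge(1-\gamma)m$, this is at most $Q^{-(1-3\gamma)dm/2}$. By (\ref{eq:Q}), the union bound is at most
\[ \big(Q^{-\gamma/2}L^4\big)^{dm}\le L^{-4dm}. \]
The sum over $m\ge r/\gamma$ is less than $L^{-N}$.
\end{proof}

For the rest of this section, we assume that the properties in Lemmas \ref{lem:checks} and \ref{lem:ports} hold.

\subsection{The stitching algorithm}

An \emph{instance} consists of a syndrome $s$, a set $Z$ of at most $\gamma^2r/2$ erased vertices, and a list $A_v$ of at most $L$ views for each $v\notin Z$. A \emph{solution} is a word $y$ with $\sigma(y)=s$ and $y_v\in A_v$ for all $v\notin Z$. We say that $y$ \emph{uses} the views $y_v$.

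A port is \emph{one-sided} if all its holders are at the same end of its edge. It is \emph{clean} if it has exactly one holder at each end. A view is \emph{unsupported} if it holds a one-sided port on an edge with both ends outside $Z$.

The \emph{link graph} has the views as its nodes, and joins the two holders of each clean port. A component of the link graph is \emph{conflicting} if it has two views at the same vertex. Any other component is \emph{large} if it has more than $(1-41\gamma)r$ views, and \emph{small} otherwise.

Links are forced. If a solution uses one holder of a clean port, then its view at the other end holds that port too, and so is the other holder. Hence a solution uses either all the views of a component or none of them.

Algorithm \ref{alg:one} applies this observation until the average list size is below a constant.

\begin{algorithm}
\caption{Stitching for one syndrome}\label{alg:one}
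\noindent {\bf Input} An instance $(s,Z,(A_v))$.

\noindent {\bf Output} A set of words containing all the solutions.

\noindent 1: While a vertex outside $Z$ has more than $\gamma d$ edges into $Z$, add it to $Z$. Empty the lists on $Z$. Delete every view whose hash differs from the one recorded in $s$.

\noindent 2: {\em While} the total size $m$ is at least $r/\gamma$,

\noindent 3: \quad Find the ports, the unsupported views, and the components of the link graph.

\noindent 4: \quad For each large component, read off its letters, complete them to a word, and output the word. (Output nothing if its views disagree on an edge.)

\noindent 5: \quad Delete the unsupported views and all the views in conflicting or large components.

\noindent 6: {\em End}

\noindent 7: Output the words given by Lemma \ref{lem:small} for the remaining lists.
\end{algorithm}

\subsection{Analysis}

We first note that $|Z|\le\gamma^2r$ after Step 1. Let $z$ be the initial size of $Z$. If $z=0$, nothing is added. If $z\ge1$ and $z$ vertices were added, the resulting $2z\le\gamma^2r$ vertices would span more than $\gamma dz$ edges. But (\ref{eq:in}) allows only $(\gamma^2+\lambda)dz$.

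\begin{lemma}\label{lem:round}
In each round of the loop, either at least $\gamma m$ views are unsupported, or at least $m/2$ views lie in conflicting or large components.
\end{lemma}
\begin{proof}
Suppose that fewer than $\gamma m$ views are unsupported. An \emph{incidence} is a view together with one of its ports, so there are $dm$ incidences. Let $t_1$, $t_2$ and $t_3$ count those on one-sided ports, on clean ports, and on the remaining ports, respectively.

An incidence counted in $t_1$ either lies on an edge into $Z$ or belongs to an unsupported view. By Step 1, $t_1\le2\gamma dm$. A port counted in $t_3$ has at least three holders. So the number $p$ of ports satisfies
\[ 2p\le2t_1+t_2+\tfrac23t_3=dm+t_1-\tfrac13t_3 . \]
Lemma \ref{lem:ports} gives $2p>(1-4\gamma)dm$, and hence $t_3\le18\gamma dm$. Thus at most $20\gamma dm$ incidences are on ports that are not clean.

Consider a small component, and let $U$ be the set of vertices of its views. On an edge leaving $U$, the port held by the component is not clean, since otherwise the other end would be in $U$. By (\ref{eq:out}), there are at least $(41\gamma-\lambda)d|U|\ge40\gamma d|U|$ such edges. Summing over the small components shows that they contain at most $m/2$ views.
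\end{proof}

For short lists, we use equivalence classes of edges, as in \cite{GI04,HW15}.

\begin{lemma}\label{lem:small}
If $|Z|\le\gamma^2r$ and $m<r/\gamma$, then one can compute in time $O(N)$ a set of at most $k_0$ words that contains all the solutions.
\end{lemma}
\begin{proof}
We may assume that no list outside $Z$ is empty. Let $W$ be the set of vertices $v\notin Z$ with $|A_v|\le\ell$. Then $|V\setminus W|\le2\gamma^2r$, so all but $4\gamma^2N$ edges lie inside $W$.

For $v\in W$ and an edge $e$ at $v$, let $\pi_{v,e}$ be the partition of $A_v$ according to the letter on $e$. Form an auxiliary graph on the pairs $(v,\pi)$, where $v\in W$ and $\pi$ is a partition of $A_v$. It has at most $\ell^\ell r$ nodes. Each edge $e=vv'$ inside $W$ joins $(v,\pi_{v,e})$ to $(v',\pi_{v',e})$.

In a solution $y$, the letter on one edge at the node $(v,\pi)$ determines the class of $y_v$ in $\pi$, and hence the letters on all the edges at that node. So the letters on a component of the auxiliary graph have at most $\ell$ possible assignments. Each of them is found by a search from one edge.

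By (\ref{eq:in}), a component with $t\le\lambda r$ nodes has at most $2\lambda Nt/r$ edges. These components therefore have at most $2\lambda\ell^\ell N=2\gamma^2N$ edges in total. There are at most $\ell^\ell/\lambda$ other components, and we try all of their at most $k_0$ joint assignments. Each leaves at most $6\gamma^2N\le\beta N$ letters unknown, and we complete it.
\end{proof}

\begin{proposition}\label{prop:one}
On an instance of total size $m$, Algorithm \ref{alg:one} takes time $O(m+N)$ and outputs at most $2m/r+k_0$ words, including all the solutions.
\end{proposition}
\begin{proof}
Step 1 keeps every solution and takes time $O(m+N)$. No solution uses an unsupported view or a conflicting component. By (\ref{eq:in}), a large component specifies all but at most $41\gamma\cdot42\gamma N\le\beta N$ letters. So a solution that uses it equals its completion and is output in Step 4. Every other solution survives the round. Those that survive all the rounds are output in Step 7.

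A large component has more than $r/2$ views. This bounds the number of outputs, and it lets us charge the $O(N)$ time for a completion to the deleted views. The ports are found by grouping. Hence a round takes time linear in the current total size. By Lemma \ref{lem:round}, each round multiplies this size by at most $1-\gamma$.
\end{proof}

Lemma \ref{lem:round} also has a consequence for the words themselves.

\begin{lemma}\label{lem:isolate}
Let $X$ be a set of words with a common syndrome, and suppose that $k_0<|X|\le L$. Then some $y\in X$ has, at $3r/4$ or more vertices, a view shared by no other word of $X$.
\end{lemma}
\begin{proof}
Take $Z=\emptyset$ and $A_v=\{y_v:y\in X\}$. Every word of $X$ is a solution, so $m\ge r/\gamma$ by Lemma \ref{lem:small}. Every view is used by a solution, so there is no unsupported view and no conflicting component. By Lemma \ref{lem:round}, there is a large component. Any word of $X$ that uses one of its views equals its completion, so exactly one word does.
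\end{proof}

\section{Hierarchical stitching}

We now recover the syndrome itself recursively. There will be up to $L$ candidates for it, and we cannot afford to scan all the lists for each one. We therefore attach to each view a tag of the syndrome, so that each list entry needs to be examined for only one candidate.

From now on, fix $\eps\in(0,1/2]$ and $\eta\le\min\{\eps/4,\gamma^2/10\}$ with $1/\eta$ a positive integer.

\subsection{Tags}

\begin{definition}
A map $f=(f_1,\ldots,f_M):X_0\to\Gamma^M$ is \emph{separating} if every $X\subseteq X_0$ with $|X|\le L$ satisfies
\[ \sum_{i=1}^M|f_i(X)|\ge(1-\eta)M|X| . \]
An element $y\in X$ is \emph{isolated} at position $i$ if no other element of $X$ has the tag $f_i(y)$.
\end{definition}

A random map is \emph{$L$-wise independent} if its values at any $L$ or fewer distinct points are independent and uniform. The following facts are the usual properties of lossless expanders.

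\begin{lemma}\label{lem:tags}
(i) Suppose that $f$ is $L$-wise independent, $\xi\le1/2$, and
\begin{equation}\label{eq:tag}
2^M|X_0|\,(L/|\Gamma|)^{\eta M}\le\xi .
\end{equation}
Then $f$ is separating except with probability $2\xi$.

\noindent (ii) Let $f$ be separating and $|X|\le L$. At least half of the elements of $X$ are isolated at $(1-4\eta)M$ or more positions. Moreover, given the tags, each of $O(1)$ letters, one can assign in time $O(M|X|)$ a set $P(y)$ of at least $(1-4\eta)M$ positions to each $y\in X$ so that all the pairs $(i,f_i(y))$, $y\in X$, $i\in P(y)$, are distinct.

\noindent (iii) Let $f$ be separating, and suppose that lists of at most $K$ tags are given at all but at most $\eta M$ positions. Then at most $(1+\eps)K$ elements of $X_0$ have their tags in all these lists.
\end{lemma}
\begin{proof}
(i) Expose the $Mk$ tags of a set of size $k\le L$ one at a time. Each repeats an earlier tag at its position with conditional probability at most $L/|\Gamma|$. More than $\eta Mk$ repeats occur with probability at most $2^{Mk}(L/|\Gamma|)^{\eta Mk}$. The union bound over all the sets is at most $\sum_{k\ge1}\xi^k\le2\xi$.

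(ii) Suppose that $y$ is not isolated at $i$ for $t$ pairs $(y,i)$. Then $\sum_i|f_i(X)|\le M|X|-t/2$, so $t\le2\eta M|X|$. The first claim follows from Markov's inequality. Give each of these elements the positions where it is isolated, remove them, and repeat on the rest. Once a pair is assigned, no remaining element has it. The set halves in each round, so the time is $O(M|X|)$.

(iii) Any $k\le L$ such elements satisfy $(1-\eta)Mk\le MK+\eta Mk$. Hence $k\le K/(1-2\eta)\le(1+\eps)K$. As this is less than $L$, there cannot be $L$ such elements, and the bound applies to all of them.
\end{proof}

To compute the tags in linear time, we need linear codes of large distance.

\begin{fact}\label{fact:code}
For all $\theta>0$ and $A\ge1$ there is a $c$ with the following property. For all $r\ge1$ and $t\le Ar$, one can construct in polynomial time a linear map $F:\F_2^t\to(\F_2^c)^r$ under which every nonzero input has fewer than $\theta r$ zero blocks. Both $F$ and its transpose have XOR circuits of size $O(r)$.
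\end{fact}

Indeed, Spielman \cite{S96} constructs binary linear codes of constant rate and constant relative distance with XOR encoders of linear size. Pad the input to $\Theta(r)$ bits, encode it, and cut the codeword into $r$ blocks of bounded size. A nonzero input gives $\Omega(r)$ nonzero blocks. Put the blocks on the left of a graph from Fact \ref{fact:exp}, and let each right vertex collect the blocks of its neighbors \cite{ABNNR92}. If the parameter of the graph is small enough, fewer than $\theta r$ right vertices see only zeros. The transpose is computed by reversing the wires. We apply such maps to letters by acting on each of the $b$ bit positions separately.

\subsection{The levels}

Let the message have $n\ge2$ letters. Put
\[ N_0=d\lceil n/d\rceil,\qquad N_{j+1}=d\lceil(1-\gamma)N_j/d\rceil, \]
and stop at the first index $J$ with $N_J\le N_*$. For $j<J$, we have $N_j/2\le N_{j+1}\le(1-\gamma/2)N_j$. Hence $J=O(\log n)$ and $\sum_{i\ge j}N_i=O(N_j)$. Let $r_j=2N_j/d$.

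For $j<J$, let $G_j$ and $\sigma_j$ be the graph and the syndrome of Section \ref{sec:one} for the length $N_j$, where $\sigma_j$ is padded with zeros to $N_{j+1}$ letters. Let $y^0$ be the message padded with zeros, and let
\[ y^{j+1}=\sigma_j(y^j). \]

Put $M_0=r_0$ and $M_j=r_{j-1}$ for $j\ge1$, so that $r_j\le M_j\le2r_j$ and $M_j\le n$. Let $g=1+(d+1)/\eta$. We define the tag maps
\[ \tau^j:\Sigma^{N_j}\to(\Sigma^g)^{M_j} \]
from the top down. For $j\ge1$, the positions of $\tau^j$ are identified with the vertices of $G_{j-1}$.

The map $\tau^J$ is a uniformly random table. For $j<J$, take two maps from Fact \ref{fact:code} with $r=r_j$. The map $F$ has input length $N_j$ and $\theta=1/(4k_0)$. The map $F'$ has input length $gM_j$, $\theta=1/2$, and some block size $c'$. The \emph{key} of a word $y$ at a vertex $v$ of $G_j$ is
\[ \kappa_v(y)=\big(y_v,\ F(y)_v,\ \tau^{j+1}_v(\sigma_j(y))\big). \]
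It has $O(1)$ letters. Each vertex has a fresh, uniformly random table $T_v$ from keys to $\Sigma^{c'}$, and
\[ \tau^j(y)=(F')^{\top}\big((T_v(\kappa_v(y)))_v\big). \]
Evaluating $\tau^j$ takes time $O(N_j)$ and produces the tags of all the higher levels along the way. All the tables together occupy $O(nK^{c_0})$ words, where $c_0$ depends only on $\eps$.

We call the hierarchy \emph{good} if the properties in Lemmas \ref{lem:checks} and \ref{lem:ports} hold for every $\sigma_j$, and every $\tau^j$ is separating.

\begin{lemma}\label{lem:good}
(i) Fix $\sigma_j$ with the properties in Lemmas \ref{lem:checks} and \ref{lem:ports}, and fix a separating $\tau^{j+1}$. Then $\tau^j$ is $L$-wise independent over the choice of the tables $T_v$.

\noindent (ii) If all the linear checks have the property in Lemma \ref{lem:checks}, then the hierarchy is good except with probability $4L^{-d}$.
\end{lemma}
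\begin{proof}
(i) Write $r=r_j$, and let $1\le|X|\le L$. By Lemma \ref{lem:tags}(ii), some $s$ in the set $\sigma_j(X)$ is isolated under $\tau^{j+1}$ at $3r/4$ or more vertices. Let $X_s$ be the set of words of $X$ with syndrome $s$. Some $y\in X_s$ is isolated in $X_s$ under $(y_v,F(y)_v)$ at $3r/4$ or more vertices. This follows from Lemma \ref{lem:isolate} if $|X_s|>k_0$, and from the choice of $F$ otherwise.

So there is a set $U$ of at least $r/2$ vertices at which the key of $y$ differs from the keys of all the other words of $X$. The entries $T_v(\kappa_v(y))$, $v\in U$, are read by none of these words. The restriction of $F'$ to the blocks in $U$ is injective, so its transpose is surjective. Hence $\tau^j(y)$ is uniform given all the other entries, and thus independent of the values on $X\setminus\{y\}$. Induction on $|X|$ proves (i).

(ii) Write $M=M_j$. Since $N_j\le dM/2$ and $4\le L\le Q$,
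\[ 2^{M+1}(QL)^{N_j}\le Q^{(d+1)M}\le(Q^g/L)^{\eta M}. \]
So (\ref{eq:tag}) holds for $\tau^j$ with $\xi=L^{-N_j}/2$. Apply Lemma \ref{lem:ports} to each level, and then (i) and Lemma \ref{lem:tags}(i) from the top down. The $N_j$ are distinct multiples of $d$, so the failure probability is at most $\sum_j2L^{-N_j}\le4L^{-d}$.
\end{proof}

The transmitted information consists of \emph{pieces} of $O(1)$ letters, arranged in \emph{layers}:
\begin{itemize}
\item layer $0$ has the $M_0$ pieces $\tau^0_v(y^0)$;
\item layer $j$, $1\le j\le J$, has the $M_j$ pieces $\big(\tau^j_v(y^j),\,y^{j-1}_v\big)$;
\item layer $J+1$ has the single piece $y^J$.
\end{itemize}
All the pieces of a message are computed in time $O(n)$.

\subsection{The stitching algorithm}

We say that a layer is \emph{received} if lists of at most $K$ values are given for all but at most an $\eta$ fraction of its pieces. Algorithm \ref{alg:down} descends from any level $i\le J$ to the message.

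\begin{algorithm}
\caption{Descending the hierarchy}\label{alg:down}
\noindent {\bf Input} A set $D$ of at most $3K$ candidates for $y^i$, and the received layers $0,\ldots,i$.

\noindent {\bf Output} A set of candidates for $y^0$.

\noindent 1: {\em For} $j=i,i-1,\ldots,0$,

\noindent 2: \quad Remove duplicates from $D$. Keep only the words whose tags under $\tau^j$ occur in all the lists of layer $j$.

\noindent 3: \quad If $j=0$, output $D$ and stop.

\noindent 4: \quad Compute the sets $P(s)$, $s\in D$, of Lemma \ref{lem:tags}(ii).

\noindent 5: \quad For each $s\in D$, run Algorithm \ref{alg:one} on $G_{j-1}$ with the syndrome $s$. A vertex is erased if it has no list or is not in $P(s)$. At any other vertex $v$, $A_v$ consists of the views that occur in its list with the tag $\tau^j_v(s)$.

\noindent 6: \quad Replace $D$ by the outputs of these runs.

\noindent 7: {\em End}
\end{algorithm}

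\begin{proposition}\label{prop:down}
For a good hierarchy, Algorithm \ref{alg:down} takes time $O(nK)$ and outputs at most $(1+\eps)K$ words. These include every $y^0$ whose word $y^i$ is a candidate and whose pieces lie in all the given lists.
\end{proposition}
\begin{proof}
After Step 2, $|D|\le(1+\eps)K\le L$ by Lemma \ref{lem:tags}(iii). In Step 5, at most $5\eta r_{j-1}\le\gamma^2r_{j-1}/2$ vertices are erased, so each instance is valid. For a word $y^0$ as in the statement, $y^j$ passes Step 2, and $y^{j-1}$ is a solution of the instance with $s=y^j$. By Proposition \ref{prop:one} and induction, $y^0$ is output.

By Lemma \ref{lem:tags}(ii), each list entry of layer $j$ belongs to at most one instance. So the instances have total size at most $Kr_{j-1}$, and they can be formed by grouping. By Proposition \ref{prop:one}, they are solved in total time $O(KN_{j-1})$ and produce at most $2K+k_0L$ words. This bound does not depend on $j$, so Step 2 always takes time $O(KN_j)$. Finally, $\sum_jN_j=O(n)$.
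\end{proof}

There are $O(n)$ pieces in all. If no slot is lost, we can deal them out to the $n$ slots, $O(1)$ to each, and start Algorithm \ref{alg:down} from the list for $y^J$. This already meets the requirements of \cite{DW22}. It remains to protect the small layers against lost slots.

\subsection{The sub-block format}

\begin{lemma}\label{lem:spread}
There is a constant $d'$ with the following property. For $1\le t\le n$, copies of $t$ pieces can be placed in $n$ slots, $d'$ in each, so that every piece occurs and any $\eps n/4$ or more slots miss at most $\eta t$ pieces.
\end{lemma}
\begin{proof}
Use Fact \ref{fact:exp} with $\nu=n$ and a parameter $\lambda'$ such that $(\lambda')^2<\eps\eta/8$. The left vertex $i$ carries the piece $i\bmod t$. Each right vertex is a slot and holds the pieces of its neighbors. More than $\eta t$ pieces occupy more than $\eta t\lfloor n/t\rfloor\ge\eta n/2$ left vertices, and these have an edge to every set of at least $\eps n/4$ slots.
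\end{proof}

We call this \emph{spreading}. The \emph{basic code} $\mathcal B(n,K)$ spreads each of the $J+2$ layers over the $n$ slots. From any $\eps n/4$ slots, every layer is received, including the single piece $y^J$. Algorithm \ref{alg:down} then gives at most $(1+\eps)K$ candidates that include all the consistent messages. The sub-blocks of $\mathcal B(n,K)$ have $O(\log n)$ letters, so we use this code only for bounded $n$, where it is decoded in time $O(K)$.

The final code $\mathcal C(n,K)$ maps $n$ letters to $n$ sub-blocks of $w=\lceil c_1\log_2\Delta\rceil$ letters. The constant $c_1$ and the integer constant $\Delta$ are chosen below. If $n\le\Delta^2$, let $\mathcal C(n,K)=\mathcal B(n,K)$. Otherwise, let $n'=\lfloor n/\Delta\rfloor$, let $i$ be the least index with $N_i\le n'$, and proceed as follows.

\noindent (a) Spread each of the layers $0,\ldots,i$ over the $n$ slots.

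\noindent (b) Encode $y^i$ with $\mathcal C(n',2K)$. This gives $n'$ \emph{inner sub-blocks}, each of $w\,b(2K)\le2w\,b(K)$ bits.

\noindent (c) Spread the inner sub-blocks over $n'$ \emph{bundles}, each of at most $2wd'$ letters. Encode each bundle with one fixed code $\mathcal B(\Delta,K)$, and append the result to its own group of $\Delta$ slots.

All inputs and sub-blocks are padded with zeros as needed.

Suppose that $\Delta\ge N_*$. When $n>\Delta^2$, we have $n'\ge N_*$, so $1\le i\le J$. Also $N_0/n'\le4\Delta$, so $i=O(\log\Delta)$. Thus in both cases a slot carries $O(\log\Delta)$ letters, with a constant that depends only on $\eps$. We take $c_1$ to be this constant, so that $w$ letters suffice. We then take $\Delta$ so large that
\begin{equation}\label{eq:Delta}
\Delta\ge\max\{N_*,\ 4/\eps,\ 2^{c_0+1},\ 2wd'\}.
\end{equation}
This is possible because $w$ grows only logarithmically in $\Delta$. In particular, a bundle fits into one message of $\mathcal B(\Delta,K)$.

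\subsection{Analysis}

We draw the linear checks only once for each length $N$ that occurs. We call the code \emph{good} if all the hierarchies used in it are good.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2]$ there is a constant $C$ such that the following holds for all $n,K\ge2$. A randomized procedure, running in time polynomial in $n$ and $K$, produces tables of at most $nK^C$ words that define an injective encoder
\[ \{0,1\}^{n\lceil\log_2K\rceil}\to\big(\{0,1\}^{C\lceil\log_2K\rceil}\big)^n . \]
With probability at least $0.99$, the code is good. A good code has the following properties.

\noindent (i) Every message is encoded in time at most $Cn$.

\noindent (ii) For every set $I$ of at least $\eps n$ slots and all lists $S_i$, $i\in I$, of size at most $K$, there are at most $(1+\eps)K$ consistent messages.

\noindent (iii) For all such inputs, a deterministic algorithm outputs exactly the consistent messages in time at most $CnK$.
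\end{theorem}
\begin{proof}
Pad the message to $n$ letters and use $\mathcal C(n,K)$. The encoder is injective because layer 1 determines $y^0$.

We show by induction on $n$, for all $K$, how to compute at most $(1+\eps)K$ candidates that include all the consistent messages of $\mathcal C(n,K)$. For $n\le\Delta^2$, this is the property of the basic code.

Let $n>\Delta^2$. Call a group \emph{usable} if at least $\eps\Delta/4$ of its slots are in $I$. The other groups contain at most $\eps n/4$ slots of $I$. Fewer than $\Delta<n/\Delta\le\eps n/4$ slots belong to no group. So there are at least $\eps n/(2\Delta)\ge\eps n'/4$ usable groups.

Decode each usable group, in time $O(K)$, to at most $2K$ candidates for its bundle. By Lemma \ref{lem:spread}, these bundles contain at least $(1-\eta)n'\ge\eps n'$ of the inner sub-blocks. For each of these inner sub-blocks, one such bundle gives a list of at most $2K$ values. The induction hypothesis for $\mathcal C(n',2K)$ gives at most $(1+\eps)2K\le3K$ candidates for $y^i$. By Lemma \ref{lem:spread} again, the layers $0,\ldots,i$ are received, and we apply Proposition \ref{prop:down}. Each of these steps keeps the values that belong to any consistent message. This completes the induction and proves (ii).

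At depth $h$ of the recursion, the length is at most $n/\Delta^h$ and the list size is $2^hK\le nK$. So letters and table addresses always have $O(\log(nK))$ bits. Encoding at depth $h$ takes time $O(n/\Delta^h)$, decoding takes time $O(nK(2/\Delta)^h)$, and the tables occupy $O(nK^{c_0}(2^{c_0}/\Delta)^h)$ words. By (\ref{eq:Delta}), these sum to $O(n)$, $O(nK)$ and $O(nK^{c_0})$, respectively. To obtain exactly the consistent messages, discard the candidates with wrong padding, encode the others, and compare with the lists by grouping. This takes time $O(nK)$.

By Lemma \ref{lem:checks}, the linear checks fail with total probability at most $\sum_{N>N_*}(\beta N)^{-2}\le1/(\beta^2N_*)\le1/200$. Depth $h$ uses at most two hierarchies, and their parameter $L$ is at least $2^{h+2}$. By Lemma \ref{lem:good}(ii), the remaining failure probability is at most $\sum_{h\ge0}8\cdot2^{-(h+2)d}<1/200$.
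\end{proof}

The code has rate $1/C$ and alphabet size $K^{O(1)}$. It has $O(n\log K)$ parity bits, which is the order of the lower bound in Proposition \ref{prop:lower}. The next corollary is the counterpart of the error bound in \cite{LCC21}. It needs no assumption on how the messages are distributed.

\begin{corollary}\label{cor:exact}
Fix a set $X$ of at most $K$ messages before the code is drawn. Suppose that at least $\eps n$ slots are received, and that their lists consist exactly of the sub-blocks of $X$. The probability that the code is good and the output differs from $X$ is at most $K^{-n}$.
\end{corollary}
\begin{proof}
For a good code, the output contains $X$. By Lemma \ref{lem:spread}, any other consistent message shares its tag under $\tau^0$ with some member of $X$ at each of at least $(1-\eta)M_0\ge\eta M_0$ positions.

Condition on all the random choices except the last tables of $\tau^0$. Unless these choices already make the code bad, $\tau^0$ is $L$-wise independent, by Lemma \ref{lem:good}(i) or, if $J=0$, by definition. Since $L\ge K+1$, such a message exists with probability at most
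\[ Q^{N_0}2^{M_0}(L/Q^g)^{\eta M_0}\le L^{-N_0}\le K^{-n}, \]
where the first inequality was shown in the proof of Lemma \ref{lem:good}(ii).
\end{proof}

In CCS, the sensing matrix of a slot has one column for each possible sub-block, so short sub-blocks matter. We can reduce the number of columns to $O(K^{1+\eps})$.

\begin{corollary}\label{cor:short}
For every $\eps\in(0,1/2]$ there is a $\delta>0$ such that the following holds for all $n,K\ge2$. There is a code, stored in $nK^{O(1)}$ words, that encodes $n\lceil\log_2K\rceil$ bits in time $O(n)$ into $O(n)$ sub-blocks of $(1+\eps)\log_2K+O(1)$ bits. If at most a $\delta$ fraction of the slots is lost, then any lists of size at most $K$ have at most $3K$ consistent messages, and these are found deterministically in time $O(nK)$.
\end{corollary}
\begin{proof}
Take a good code from Theorem \ref{thm:main} for the list size $2K$. Let $k=\lceil\log_2K\rceil$ and $L=2K$. Cut each of its sub-blocks into $t=O(1)$ chunks of $p=\lceil\eps k/2\rceil$ bits.

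Let $|\Gamma|=2^{k+1+1/\eta+p}$ and $M=(t+2)/\eta$. For $0\le j\le t$, let $X_0$ be the set of strings of $j$ chunks. The left side of (\ref{eq:tag}) is then at most $2^{pt-p\eta M}\le1/4$. So there is a separating table $f^j:X_0\to\Gamma^M$. Replace each sub-block by $(t+1)M$ short ones, indexed by $(j,i)$. The short sub-block $(j,i)$ contains the tag $f^j_i$ of the first $j$ chunks, followed by chunk $j+1$ (or zeros if $j=t$). Its length is at most $(1+\eps)k+3+1/\eta$.

Suppose that all these short slots are received. We start from the empty prefix. Given at most $2K$ candidates $z$ for the first $j$ chunks, pick one position $i\in P(z)$ for each, using Lemma \ref{lem:tags}(ii). Extend $z$ by every chunk that occurs with the tag $f^j_i(z)$ in the slot $(j,i)$. This gives at most $MK$ extensions. By Lemma \ref{lem:tags}(iii), at most $2K$ of them have all their tags under $f^{j+1}$ in the lists, and we keep those. After $t$ steps and time $O(K)$, we have at most $2K$ candidates for the original sub-block.

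For $\delta=1/(2(t+1)M)$, at least $n/2\ge\eps n$ original sub-blocks lose none of their short slots. Theorem \ref{thm:main} returns at most $(1+\eps)2K\le3K$ messages, which we encode and check against the lists.
\end{proof}

The constants above are far too large for use in a receiver, and for independent messages and practical values of $K$, the scheme of \cite{LCC21} needs far fewer parity bits. Our proofs also leave three questions open: whether the random tables can be replaced by an explicit construction, whether time $O(nK)$ is possible at rates close to one, and whether it is possible when a codeword may be absent from a constant fraction of the received lists.

\end{document}
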